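# THE NUMBER OF JOINTLY DETECTED MODES NEEDED IN QUANTUM ESTIMATION FOR A DISTURBED GAUSSIAN $P$-FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of the scale parameter $\nu$ of an $m$-mode Gaussian $P$-function whose location is a known trigonometric polynomial of random angles, such as the settings of noisy beam splitters. The angles are drawn independently for each sample from a known smooth positive density. A receiver may interfere all the samples by linear optics with feedback. It may also use arbitrary destructive detectors, each acting on at most $w$ modes. Let $w_0$ be the least number of independent linear forms of the location that satisfy a polynomial relation. We show that, as $\nu\to0$, the number of samples needed to distinguish $\nu$ from $0$ is of order $\nu^{-1}$ if $w\ge w_0$, and of order $\nu^{-2}$ up to logarithmic factors if $w<w_0$. For Hayashi's network on $m$ modes with non-zero amplitude, normal errors of any positive variance in the angles raise $w_0$ from $1$ to $m$. Hence, even for classical light, detectors form a strict hierarchy in the number of modes, with a nearly quadratic gap at every level.

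*Key words:* adaptive measurement, coherent state, counting measurement, Fisher information, linear optics, polynomial relation.

## 1. Introduction

In quantum estimation the statistician chooses the measurement as well as the estimator. When the $P$-function of the light is a probability distribution, the light can be regarded as a classical random wave. One may then ask how much quantum mechanics a good measurement has to use. This paper answers that question for the estimation of weak thermal noise on a fluctuating signal.

The general theory goes back to Helstrom [7]. For the Gaussian $P$-function with scale $\nu$, Hayashi [6] collected the signal into one mode by beam splitters and counted photons in the remaining, dark, modes. This lowers the variance per mode from $(\nu+1)^2$ to $\nu(\nu+1)$. A small $\nu$ is then detected from about $\nu^{-1}$ samples instead of $\nu^{-2}$. Dark modes also underlie the superresolution method of Tsang, Nair and Lu [15]. In both cases linear optics and counters suffice; see Lvovsky et al. [10] for a discussion of this point in imaging. Tsuda, Matsumoto and Hayashi [16] found that random transparencies let the signal leak into the dark modes and make Hayashi's estimators inconsistent. They corrected the bias, but did not determine whether a better measurement of the disturbed light could recover the lost sensitivity.

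Several limits of restricted measurements are known. Wang and Zhou [18] and Kannan et al. [9] showed that Gaussian measurements lose a quadratic factor for weak thermal light. Sabapathy and Winter [13] constructed mixtures of coherent states that Gaussian measurements can hardly distinguish. These bounds do not cover photon counters. Van Loock and Lütkenhaus [17] allowed counters, and studied the exact realization of projective measurements. Rosati, Mari and Giovannetti [12] bounded the communication rate of adaptive interferometers followed by arbitrary one-mode detectors. Our receivers are their receivers with $w$-mode detectors. Sirotin et al. [14] used joint measurements of photon pairs to suppress nuisance fluctuations, and compared them with measurements having positive partial transpose. Our restriction is of another kind, since any number of samples may interfere.

We treat every signal that is a trigonometric polynomial of random angles with a smooth positive density. We show that a polynomial relation among the amplitudes of the signal works as a dark mode (Theorem 1). The main result is the converse (Theorem 2). If no relation can be written in $w$ linear forms, then no receiver with $w$-mode detectors improves on the heterodyne rate by more than logarithmic factors. This holds whatever its size, its feedback and the nonlinearity of its detectors. Finally, we apply both theorems to the disturbed network of [16] with known amplitude (Theorem 3). The rate $\nu^{-1}$ survives the disturbance, but only a detector acting on $m$ modes at once attains it.

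## 2. Problem

Let $\Psi$ be a trigonometric polynomial on the torus $\mathbb T^k$ with values in $\mathbb C^m$, and let $\Psi'$ be its $m\times k$ Jacobian matrix. Let $p$ be a positive $C^1$ density with respect to the uniform distribution on $\mathbb T^k$. Both are known. The $j$-th sample is the $m$-mode coherent state of amplitude

$$\alpha_j=\Psi(\tau_j)+\sqrt\nu\,g_j\qquad(j=1,\dots,n).$$

Here $\tau_j$ has density $p$, and $g_j$ has density $\pi^{-m}e^{-|g|^2}$. These variables are independent and are not observed. The parameter $\nu\ge0$ is unknown. Put $N=mn$ and $\alpha=(\alpha_1,\dots,\alpha_n)\in\mathbb C^N$.

We write $x\cdot y=\sum x_iy_i$, without conjugation. The Euclidean and Hilbert–Schmidt norms are $|\cdot|$, and the operator norm is $\|\cdot\|$. The positive constants $C$ and $c$, and those in $O(\cdot)$, depend only on $\Psi$ and $p$. They may change from line to line.

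A *receiver of width $w$* holds all the samples and any number of auxiliary coherent modes. At each step $t=1,\dots,T$ it applies beam splitters, phase shifts and displacements to the modes it holds. It then sends at most $w$ of them into a detector, which is an arbitrary positive operator-valued measure $M_t$. The detector absorbs these modes and returns only an outcome $y_t$. It may contain nonclassical auxiliary systems, but they are not entangled with anything outside it. Every choice may depend on the history $y_{<t}$, and $T$ is any finite number.

Given $\alpha$ and the history, the outcome has probability

$$\pi_t(y;\ell_t)=\langle\ell_t|M_t(y)|\ell_t\rangle,\qquad \ell_t=V_t\alpha+b_t,$$

where $V_t$ has at most $w$ rows. Along a fixed history, the rows of all the $V_t$ form a submatrix of a unitary matrix. Hence

$$\sum_t V_t^*V_t\le I,\qquad \sum_t|V_{tj}|^2\le m,\qquad \sum_t|V_t|^2\le N, \tag{2.1}$$

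where $V_{tj}$ consists of the $m$ columns belonging to sample $j$. We may assume that $V_t$ has full row rank. Indeed, a linear optical unitary on the detected modes makes the redundant rows zero, and those modes can be regarded as part of the detector.

Let $P_\nu$ be the law of the record $(y_1,\dots,y_T)$, and let $\mathcal I(\nu)$ be its Fisher information.

**REMARK 1.** In the proofs, each detector has finitely many outcomes. This loses nothing. Given a detector with real outcomes, record only the cell of a finite partition. Then redraw the outcome within that cell from the law which the detector has on a fixed faithful state. The result is a random mixture of finite receivers. By martingale convergence, its record converges in total variation to the original record as the partitions are refined. Bounds on total variation and Hellinger distance pass to mixtures and to this limit. Therefore so do bounds on $\mathcal I(\nu)$ by continuous functions of $\nu$.

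Let $w_0$ be the least $r$ for which there are an $r\times m$ matrix $Z$ with $ZZ^*=I$ and a non-zero polynomial $F$ in $r$ complex variables such that

$$F(Z\Psi(\tau))=0\quad\text{for all }\tau. \tag{2.2}$$

The polynomial must not contain conjugate variables. If there is no such relation, put $w_0=\infty$. By the classical Jacobian criterion [2], applied in the variables $e^{i\tau}$, such an $F$ exists for a given $Z$ if and only if $Z\Psi'(\tau)$ has rank less than $r$ for every $\tau$.

Below, $\partial$ and $\bar\partial$ are the complex gradients in $\alpha$, and $\Delta=\partial\cdot\bar\partial$. For smooth $u$ with bounded derivatives,

$$\frac{d}{d\nu}E\,u(\alpha)=E\,\Delta u(\alpha),\qquad E\,\bar\partial u(\alpha)=\nu^{-1/2}E\,[g\,u(\alpha)]. \tag{2.3}$$

All derivatives of $\langle\ell|M(y)|\ell\rangle$ are bounded in $\ell$, which justifies the differentiations made below.

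**LEMMA 1.** *Let $\pi(y)=\langle\ell|M(y)|\ell\rangle$. Let $D=z\cdot\partial_\ell$ and $K=|z|^2$, or let $D=\partial_{\ell_a}\partial_{\ell_b}$ and $K=2$. Then $D\pi=0$ where $\pi=0$, and for every complex function $f$,*

$$\sum_y\frac{|D\pi(y)|^2}{\pi(y)}\le K,\qquad \Big|\sum_y f(y)D\pi(y)\Big|^2\le K\,\mathrm{Var}_\pi f .$$

**PROOF.** We have $\partial_{\ell_a}|\ell\rangle\langle\ell|=(\hat a_a^\dagger-\bar\ell_a)|\ell\rangle\langle\ell|$, where $\hat a_a^\dagger$ is the creation operator. Thus $D\pi(y)=\langle\ell|M(y)|\xi\rangle$ for a displaced one- or two-photon vector with $\langle\xi|\xi\rangle\le K$. The Schwarz inequality gives $|D\pi(y)|^2\le\pi(y)\langle\xi|M(y)|\xi\rangle$, and hence the first bound. The second follows because $\sum_yD\pi(y)=0$. $\square$

There is no such bound for the mixed derivative $\partial_\ell\bar\partial_\ell$. This is what makes a dark mode sensitive to $\nu$.

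## 3. Estimation by the heterodyne measurement

The heterodyne measurement has width one. It gives $z_j=\Psi(\tau_j)+\sqrt{\nu+1}\,g_j'$, where $g_j'$ has the law of $g_j$. The estimator

$$\bar\nu=\frac1{N}\sum_{j=1}^n\big(|z_j|^2-E|\Psi(\tau_j)|^2\big)-1$$

is unbiased, and its variance is at most $C/n$ for $\nu\le1$. Thus $C\nu^{-2}$ samples always suffice to distinguish $\nu$ from $0$.

## 4. Estimation using a polynomial relation

In Bargmann's representation [1], a polynomial is a state vector orthogonal to the coherent states on its zero set. This gives a nonlinear form of Hayashi's dark mode.

**THEOREM 1.** *Suppose that $w_0<\infty$. There are $\nu_1>0$, a receiver of width $w_0$ without feedback, and an estimator $\hat\nu$ such that*

$$\mathcal I(\nu)\ge cn/\nu\quad(0<\nu\le\nu_1),\qquad E(\hat\nu-\nu)^2\le C\nu/n\quad(0\le\nu\le\nu_1).$$

*Every measurement of the $n$ samples satisfies $\mathcal I(\nu)\le mn/\nu$.*

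**PROOF.** Fix $Z$ in (2.2) with $r=w_0$, and take $F$ of least degree. Then $\partial_\ell F$ does not vanish identically on $Z\Psi(\mathbb T^k)$. There is a unit vector $\psi$, a finite combination of number states, such that $\langle\psi|\ell\rangle=c_FF(\ell)e^{-|\ell|^2/2}$ with $c_F>0$. Measure $|\psi\rangle\langle\psi|$ on the modes $\ell=Z\alpha_j$ of each sample. The probability of a positive outcome is

$$\kappa(\nu)=c_F^2\,E\big[|F(\ell)|^2e^{-|\ell|^2}\big].$$

By (2.3) it is smooth on $[0,\infty)$. By (2.2),

$$\kappa(0)=0,\qquad \kappa'(0)=c_F^2\,E\big[|\partial_\ell F(Z\Psi)|^2e^{-|Z\Psi|^2}\big]>0 .$$

Hence $c\le\kappa'\le C$ on some interval $[0,\nu_1]$, and $\mathcal I=n\kappa'^2/\{\kappa(1-\kappa)\}\ge cn/\nu$ there. Let $\hat\kappa$ be the observed frequency, and put $\hat\nu=\kappa^{-1}(\min\{\hat\kappa,\kappa(\nu_1)\})$. Then $|\hat\nu-\nu|\le C|\hat\kappa-\kappa(\nu)|$, which gives the bound on the mean square error.

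For any measurement and any statistic $\varphi$, put $u(\alpha)=E(\varphi\mid\alpha)$. Lemma 1 gives $|\partial u|^2\le\mathrm{Var}(\varphi\mid\alpha)$. By (2.3),

$$\Big|\frac d{d\nu}E\varphi\Big|=\nu^{-1/2}|E\,g\cdot\partial u|\le\sqrt{(N/\nu)\,\mathrm{Var}\,\varphi}.$$

Taking the score as $\varphi$ gives the last assertion. $\square$

## 5. Detectors of smaller width

**THEOREM 2.** *Let $1\le w\le m$ and $w<w_0$. For every $n\ge3$ and every receiver of width $w$,*

$$\|P_\nu-P_{\nu'}\|_{\rm TV}\le C\,|\nu-\nu'|\,\sqrt n\,(\log n)^C\qquad(\nu,\nu'\ge0), \tag{5.1}$$

$$\mathcal I(\nu)\le C\,n\,\min\big\{(\log(n/\nu))^C,\ \nu^{-1+c}\big\}\qquad(0<\nu\le1). \tag{5.2}$$

The constants do not depend on the number of steps, the auxiliary light or the detectors. The second term in (5.2) shows that the ratio to the information of Theorem 1 tends to zero with $\nu$ even if we first let $n\to\infty$.

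**COROLLARY.** *For any $w\ge1$, let $n_w(\nu)$ be the least number of samples with which a receiver of width $w$ distinguishes $\nu$ from $0$ with both error probabilities at most $1/3$. For small $\nu$,*

$$c\,\nu^{-1}\le n_w(\nu)\le C\nu^{-1}\quad\text{if }w\ge w_0,$$

$$c\,\nu^{-2}(\log(1/\nu))^{-C}\le n_w(\nu)\le C\nu^{-2}\quad\text{if }w<w_0 .$$

*If $w_0=\infty$, the latter bounds hold for unrestricted measurements.*

**PROOF.** The upper bounds come from Sections 3 and 4. Integrating $\sqrt{\mathcal I}\le\sqrt{N/\nu}$ gives $\|P_\nu-P_0\|_{\rm TV}\le\sqrt{N\nu}$, and hence the first lower bound. The second follows from (5.1) when $w\le m$.

Now let $w_0=\infty$, and let $f$ be the root fidelity of the two one-sample states. It is the infimum of the Bhattacharyya coefficient over finite measurements ([3], after truncating the photon number). Repeating such a measurement is a receiver of width $m$. Hence $1-f^n\le x$, where $x$ is the right side of (5.1). The trace distance of the $n$-sample states is at most $\sqrt{1-f^{2n}}\le\sqrt{2x}$ by [4]. $\square$

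The proof of Theorem 2 first isolates the mixed derivatives that Lemma 1 does not control. It then expresses them as derivatives along the signal and integrates by parts in the angles. Integration by parts against an inverse Gram matrix is Malliavin's device (see [11]). The difficulty here is that the receiver chooses this matrix adaptively and may try to make it singular. We prepare five lemmas, and complete the proof in Section 6.

Fix $\nu>0$ and a real statistic $\varphi$ of variance $\sigma^2$. Histories are held fixed in all differentiations. Define

$$u_T=\varphi,\qquad u_{t-1}(\alpha)=\sum_{y_t}\pi_t(y_t;\ell_t)\,u_t(\alpha),\qquad L_t(\alpha)=\prod_{r\le t}\pi_r(y_r;\ell_r).$$

Thus $u_t$ is the conditional mean of $\varphi$ given $\alpha$ and $y_{\le t}$, and $L_t$ is the likelihood. Define a vector $h_t$ and a Hermitian matrix $H_t$ by

$$h_{ta}=\sum_{y_t}u_t\,\partial_{\ell_a}\pi_t,\qquad H_{t,ab}=\sum_{y_t}u_t\,\partial_{\ell_a}\bar\partial_{\ell_b}\pi_t .$$

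Write $\langle H,P\rangle=\sum_{a,b}H_{ab}P_{ab}$, and put

$$B_t=V_tV_t^*,\qquad \eta_t=\langle H_t,B_t\rangle,\qquad e_t^2=\mathrm{Var}_t\,u_t+\sum_{i=1}^N\mathrm{Var}_t\,\partial_iu_t ,$$

where $\mathrm{Var}_t$ is the variance given $\alpha$ and $y_{<t}$. Let $v_{tb}$ be the $b$-th row of $V_t$.

**LEMMA 2.** *We have $|h_t|\le e_t$ and $E\sum_te_t^2\le2\sigma^2$. Moreover,*

$$\partial h_{ta}=O(e_t),\qquad \bar\partial h_{ta}=\sum_bH_{t,ab}\,\bar v_{tb}+O(e_t) \tag{5.3}$$

*in the Euclidean norm, and*

$$\frac d{d\nu}E\varphi=E\sum_t\eta_t+O(\sigma\sqrt n). \tag{5.4}$$

**PROOF.** Lemma 1 gives $|h_t|^2\le\mathrm{Var}_tu_t$. Given $\alpha$, the sequence $u_t$ is a martingale, so $E\sum_t\mathrm{Var}_tu_t\le\sigma^2$. Differentiating the recursion gives

$$\partial u_{t-1}=\sum_{y_t}\pi_t\,\partial u_t+V_t^\top h_t .$$

Hence $\partial u_t+\sum_{r\le t}V_r^\top h_r$ is a martingale given $\alpha$. Its conditional variances are those of $\partial u_t$, since $V_t^\top h_t$ does not depend on $y_t$. Its final value is $\sum_rV_r^\top h_r$, whose squared norm is at most $\sum_r|h_r|^2$ by (2.1). This proves $E\sum_te_t^2\le2\sigma^2$.

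Next, differentiate $h_{ta}$. The terms in which the derivative falls on $u_t$ have norm at most $e_t$, by Lemma 1. The terms containing $\partial_{\ell_a}\partial_{\ell_b}\pi_t$ are $O(e_t)$, by Lemma 1 and $\|V_t\|\le1$. The only other terms are those displayed in (5.3).

Finally,

$$\Delta u_{t-1}=\sum_{y_t}\pi_t\,\Delta u_t+\eta_t+2\,\mathrm{Re}\sum_{y_t}(V_t^\top\partial_\ell\pi_t)\cdot\bar\partial u_t .$$

The last term has absolute value at most $2|V_t|e_t$, and $E\sum_t|V_t|e_t\le\sigma\sqrt{2N}$. Summing over $t$ and using (2.3) gives (5.4). $\square$

Let $\nabla$ be the gradient in all $kn$ angles, with $g$ fixed. Let $J$ be the block diagonal matrix with blocks $\Psi'(\tau_j)$, so that $\|J\|\le C$. Put

$$A_t=V_tJJ^*V_t^* .$$

**LEMMA 3.** *Let $R_t$ be square matrices depending only on $y_{<t}$ and the angles.*

*(a) If the entries of $R_t$ are $C^1$, and they and their gradients have norm at most $K$, then*

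$$\Big|E\sum_t\langle H_t,R_tA_t\rangle\Big|\le CK\sigma\sqrt n .$$

*(b) If $\|R_t\|\le1$ and $W=E\sum_t|R_tV_t|^2$, then*

$$\Big|E\sum_t\langle H_t,R_tB_t\rangle\Big|\le C\sigma\big(\sqrt n+\sqrt{W/\nu}\big).$$

**PROOF.** Let $x_t$ be a $\mathbb C^N$-valued martingale given $(\tau,g)$. Since $V_t$ depends only on $y_{<t}$, Jensen's inequality and (2.1) give

$$E\sum_t|V_tx_{t-1}|^2\le E\sum_t|V_tx_T|^2\le E|x_T|^2. \tag{5.5}$$

By Lemma 1, $s_t=\partial L_t/L_t$ is such a martingale, and $E|s_T|^2\le E\sum_t|V_t|^2\le N$. Zeros of $L_t$ cause no difficulty below, since its gradient vanishes there.

(a) Let $X_a$ be the $a$-th row of $R_tV_tJ$. We have $\nabla h_{ta}=J^\top\partial h_{ta}+J^*\bar\partial h_{ta}$, so (5.3) gives

$$\sum_aX_a\cdot\nabla h_{ta}=\langle H_t,R_tA_t\rangle+O(K|V_t|e_t).$$

For each history, integrate by parts on the torus with the weight $L_{t-1}\prod_jp(\tau_j)$. Its logarithmic gradient is

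$$S_{t-1}=2\,\mathrm{Re}(J^\top s_{t-1})+\nabla\sum_j\log p(\tau_j).$$

Let $\Lambda\in\mathbb C^N$ have as its $j$-th block the Laplacian of $\Psi$ at $\tau_j$. Then $\mathrm{div}X_a=(R_tV_t\Lambda)_a+O(K|V_t|)$. Therefore

$$E\langle H_t,R_tA_t\rangle=-E\big[h_t\cdot R_tV_t(\Lambda+JS_{t-1})\big]+O\big(K\,E[|V_t|e_t]\big).$$

The martingale $x_t=\Lambda+JS_t$ has $E|x_T|^2\le Cn$. Now sum over $t$, and use the Schwarz inequality, Lemma 2 and (5.5).

(b) Put $X_t=R_tV_t$. In the same way, (5.3) and the second formula of (2.3) give

$$E\langle H_t,R_tB_t\rangle=E\big[h_t\cdot(\nu^{-1/2}X_tg-X_t\bar s_{t-1})\big]+O\big(E[|V_t|e_t]\big).$$

By (5.5), $E\sum_t|X_t\bar s_{t-1}|^2\le N$. Let $Q=E\sum_t|X_tg|^2$. Another Gaussian integration by parts gives

$$Q=W+\sqrt\nu\,E\sum_t\overline{X_tg}\cdot X_t\bar s_{t-1}\le W+\sqrt{\nu QN}.$$

Thus $Q\le2W+\nu N$, and the Schwarz inequality proves (b). $\square$

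To apply Lemma 3 to $\eta_t$, we would like to take $R_t=B_tA_t^{-1}$. This matrix need not be bounded when $V_t$ has singular values of very different sizes. However, $H_t$ is Hermitian, so it suffices to match the Hermitian part of $R_tA_t$.

**LEMMA 4.** *Let $B>0$ be a constant matrix of size at most $m$, and let $A$ be a $C^1$ Hermitian matrix function. Suppose that, at some point, $A\ge\gamma B$ with $\gamma>0$, and that a directional derivative $A'$ satisfies $\pm A'\le CB$. Then the solution $Y$ of $YA+AY=2B$ satisfies there*

$$0\le Y\le\gamma^{-1}I,\qquad \|Y'\|\le C\gamma^{-2},\qquad \mathrm{tr}(YAY)\le\mathrm{tr}(BA^{-1}B).$$

*Also, $\mathrm{Re}\langle H,YA\rangle=\langle H,B\rangle$ for every Hermitian $H$.*

**PROOF.** The formula $Y=2\int_0^\infty e^{-xA}Be^{-xA}dx$ gives the first bound. In an eigenbasis of $A$, with eigenvalues $\lambda_a$,

$$Y_{ab}=\frac{2B_{ab}}{\lambda_a+\lambda_b},\qquad |B_{ab}|+|A'_{ab}|\le C\gamma^{-1}\sqrt{\lambda_a\lambda_b}.$$

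Hence $|Y_{ai}A'_{ib}|\le C\gamma^{-2}\sqrt{\lambda_a\lambda_b}$ for every $i$. The second bound now follows from $(\lambda_a+\lambda_b)Y'_{ab}=-(YA'+A'Y)_{ab}$. For the third,

$$\mathrm{tr}(YAY)=\sum_{a,b}\frac{2|B_{ab}|^2}{\lambda_a+\lambda_b}\le\sum_{a,b}|B_{ab}|^2\,\frac{\lambda_a^{-1}+\lambda_b^{-1}}2=\mathrm{tr}(BA^{-1}B).$$

The last assertion holds because the Hermitian part of $YA$ is $B$. $\square$

The condition $\pm A_t'\le CB_t$ holds in every unit direction of the angles, since $JJ^*$ is block diagonal with bounded derivatives.

The next lemma is the only place where $w<w_0$ is used.

**LEMMA 5.** *For each $t$, $j$ and history $y_{<t}$, there is a smooth function $G_{tj}\ge0$ on $\mathbb T^k$, with gradient bounded by $C$, such that*

$$A_t\ge\sum_jG_{tj}(\tau_j)\,V_{tj}V_{tj}^*,\qquad \mathrm{vol}\{G_{tj}\le x\}\le Cx^c\quad(x>0).$$

**PROOF.** For a $w\times m$ matrix $Z$ with $ZZ^*=I$, put $G_Z=c_0\det(Z\Psi'\Psi'^*Z^*)$. Since $\Psi'$ is bounded, a small constant $c_0>0$ gives $Z\Psi'\Psi'^*Z^*\ge G_ZI$. Choose $Z$ whose row space contains the rows of $V_{tj}$, and let $G_{tj}=G_Z$. The first inequality follows from $V_{tj}=V_{tj}Z^*Z$.

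Each $G_Z$ is a trigonometric polynomial of bounded degree. It is non-zero by $w<w_0$ and the Jacobian criterion. The set of matrices $Z$ is compact, so each $G_Z$ has a coefficient of modulus at least $c$.

For one angle, factorization shows that a trigonometric polynomial of degree at most $D\ge1$, with a coefficient of modulus $a$, has modulus at most $x$ on a set of measure at most $C_D(x/a)^{1/(2D)}$. For several angles, expand in the last angle. By induction, one coefficient of this expansion has modulus above $\sqrt x$ outside a set of measure $Cx^c$. Outside that set, apply the bound for one angle. $\square$

The receiver learns about the angles as it proceeds, so we must also bound their conditional distribution. Fix $j$, $g$ and all $\tau_i$ with $i\ne j$. Regard $L_t$ as a function of $\tau_j$, and put

$$\bar L_{tj}=\int L_t(\tau_j)\,p(\tau_j)\,d\tau_j,\qquad L^\sharp_{tj}=2^{-k}\sum_{\varsigma\in\{\pm1\}^k}\int L_t(\tau_j+i\varsigma)\,d\tau_j .$$

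Here $L_t(\tau_j+i\varsigma)$ means the likelihood at the amplitude $\alpha_j=\Psi(\tau_j+i\varsigma)+\sqrt\nu g_j$. Thus $L^\sharp_{tj}$ is the probability of $y_{\le t}$ when sample $j$ is replaced by another mixture of coherent states.

For an integer $d\ge1$, let $\mathcal T_d$ be the space of real trigonometric polynomials of degree at most $d$ in each of the $k$ angles. Let $\Omega_j$ be the event that $L^\sharp_{tj}>e^d\bar L_{tj}$ for some $t$.

**LEMMA 6.** *(a) $P(\Omega_j)\le e^{-d}$.*

*(b) If $L^\sharp_{tj}\le e^d\bar L_{tj}$, the density of $\tau_j$ given $y_{\le t}$, $g$ and the other angles is at most $Cd^k$.*

*(c) If $0\le\varphi\le1$, then $|\eta_t|\le C|V_t|^2$. Moreover, $L_{t-1}\eta_t$, as a function of $\tau_j$, is uniformly within $Ce^{-d}|V_t|^2L^\sharp_{t-1,j}$ of an element of $\mathcal T_d$.*

**PROOF.** Given $g$ and the other angles, the likelihood ratio $L^\sharp_{tj}/\bar L_{tj}$ is a non-negative supermartingale starting at $1$. The maximal inequality gives (a).

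Extend $\pi_t$ to

$$\pi_t(y;\ell,\ell')=\langle\ell'|M_t(y)|\ell\rangle/\langle\ell'|\ell\rangle .$$

This is holomorphic in $\ell$ and antiholomorphic in $\ell'$, and

$$|\pi_t(y;\ell,\ell')|\le e^{|\ell-\ell'|^2/2}\sqrt{\pi_t(y;\ell)\,\pi_t(y;\ell')}.$$

Substituting it in the definitions, with $\ell'=V_t\beta+b_t$, extends $L_t$, $u_t$ and $\eta_t$ to pairs $(\alpha,\beta)$. By (2.1), the exponential factors along a history have product at most $e^{|\alpha-\beta|^2/2}$. So, for $|\alpha-\beta|\le C$,

$$|L_t(\alpha,\beta)|\le C\{L_t(\alpha)+L_t(\beta)\}.$$

If $0\le\varphi\le1$, the Schwarz inequality over future outcomes also gives $|u_t(\alpha,\beta)|\le C$. Apply Cauchy's estimate in $(\ell,\bar\ell')$ to $\sum_y\pi_t(y;\ell,\ell')u_t(\alpha,\beta)$. It gives $|H_t(\alpha,\beta)|\le C$, and hence $|\eta_t(\alpha,\beta)|\le C|V_t|^2$.

The holomorphic continuation in $\tau_j$ is obtained by evaluating $\alpha$ at $\tau_j$ and $\beta$ at $\bar\tau_j$. Shift each contour of integration by $\pm i$. The Fourier coefficients of $L_t$ and $L_{t-1}\eta_t$ at $\mu\in\mathbb Z^k$ are then bounded by

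$$Ce^{-|\mu|_1}L^\sharp_{tj}\qquad\text{and}\qquad Ce^{-|\mu|_1}|V_t|^2L^\sharp_{t-1,j},$$

respectively. Truncating the second series proves (c). The coefficients of $L_t$ are also at most $C\bar L_{tj}$, because $L_t\ge0$ and $p\ge c$. Under the condition of (b), therefore,

$$\max L_t\le C\bar L_{tj}\sum_\mu\min\{1,e^{d-|\mu|_1}\}\le Cd^k\bar L_{tj}.$$

The conditional density is $L_tp/\bar L_{tj}$, so (b) follows. $\square$

## 6. Bounding the information of the record

**PROOF OF (5.1).** Let $0\le\varphi\le1$. We show that, for every $\nu>0$,

$$\Big|\frac d{d\nu}E\varphi\Big|\le C\sqrt n\,(\log n)^C. \tag{6.1}$$

Integration in $\nu$ then gives (5.1). By (5.4), it suffices to bound $E\sum_t\eta_t$.

Put $d=\lceil2\log n\rceil$ and $\delta=1/(32wd)$. By Lemma 5, we can choose $\gamma=cd^{-C}\le1$ so that every set $\{G_{tj}<\gamma\}$ has measure at most

$$\varepsilon=c_1\delta d^{-k}.$$

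Here $c_1$ is a sufficiently small constant. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$.

*First, we construct a cutoff.* Fix $t$ and the history, and omit the index $t$. Steps in which $V$ has no rows have $\eta=0$ and are ignored. Put

$$\omega_j=|B^{-1/2}V_j|^2,\qquad \xi_j(\tau_j)=\chi(G_j(\tau_j)/\gamma).$$

Then $\sum_j\omega_j\le w$ and $V_jV_j^*\le\omega_jB$. Call sample $j$ *heavy* if $\omega_j>\delta$, and *light* otherwise. At most $w/\delta$ samples are heavy.

For a heavy sample we correct $\xi_j$ so that it preserves the means of elements of $\mathcal T_d$. By the Schwarz inequality on the coefficients, every $q\in\mathcal T_d$ satisfies $\max q^2\le Cd^k\int q^2p$. Since $c_1$ is small, this implies $\int q^2\xi_jp\ge\frac12\int q^2p$. Hence there is $q_j\in\mathcal T_d$ such that

$$\int q\,q_j\,\xi_j\,p=\int q\,(1-\xi_j)\,p\qquad(q\in\mathcal T_d).$$

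Taking $q=q_j$ gives $\max q_j^2\le Cd^k\varepsilon\max|q_j|$, so $\max|q_j|\le\delta$. Bernstein's inequality gives $|\nabla q_j|\le Cd\delta\le C$. Thus $\theta_j=(1+q_j)\xi_j$ satisfies

$$0\le\theta_j\le1+\delta,\qquad |\nabla\theta_j|\le C/\gamma,\qquad \int q\,(1-\theta_j)\,p=0\quad(q\in\mathcal T_d). \tag{6.2}$$

Define

$$\Pi=\prod_{j\ \rm heavy}\theta_j,\qquad f=\sum_{j\ \rm light}\omega_j(1-\xi_j),\qquad \Theta=\Pi\,\{1-\chi(2f)\}.$$

Every partial product of $\Pi$ is at most $(1+\delta)^{w/\delta}\le e^w$, and $|\nabla\Theta|\le C/(\delta\gamma)$. We split $\eta$ according to

$$1=\Theta+(1-\Pi)+\Pi\,\chi(2f). \tag{6.3}$$

*Second, we bound the part containing $\Theta$.* Where $\Theta\ne0$, all heavy samples have $G_j>\gamma/2$. The light samples with $G_j\le\gamma/2$ have total weight at most $f\le1/2$. Lemma 5 therefore gives $A\ge\gamma B/4$ on the support of $\Theta$.

Let $Y$ be as in Lemma 4 near that support, and let $R=\Theta Y$, extended by zero. Then $\mathrm{Re}\langle H,RA\rangle=\Theta\eta$. Lemma 3(a) applies with $K=Cd^C$, and gives

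$$\Big|E\sum_t\Theta_t\eta_t\Big|\le Cd^C\sqrt n. \tag{6.4}$$

*Third, we bound the part containing $1-\Pi$.* Write

$$1-\Pi=\sum_{j\ \rm heavy}(1-\theta_j)\prod_{i<j,\ i\ \rm heavy}\theta_i .$$

In the $j$-th term, the product does not depend on $\tau_j$. By (6.2) and Lemma 6(c),

$$\Big|\int(1-\theta_j)\,L_{t-1}\eta_t\,p\,d\tau_j\Big|\le Ce^{-d}|V_t|^2L^\sharp_{t-1,j}.$$

Since $L^\sharp_{\cdot j}$ is a probability law of the record, (2.1) gives $\sum_t\sum_{y_{<t}}|V_t|^2L^\sharp_{t-1,j}\le N$. Summing over all $j$, we obtain

$$\Big|E\sum_t(1-\Pi_t)\eta_t\Big|\le Ce^{-d}nN\le C. \tag{6.5}$$

*Finally, we bound the remaining part.* It vanishes unless $f>1/4$. Put $\Omega=\bigcup_j\Omega_j$, so that $P(\Omega)\le ne^{-d}$. Let $\mathcal G_j$ be the $\sigma$-field generated by $y_{<t}$, $g$ and $\tau_1,\dots,\tau_{j-1}$. Let $\mathbf 1_j$ be the indicator of $G_j(\tau_j)<\gamma$, and let $\rho_j=E(\mathbf 1_j\mid\mathcal G_j)$. Condition first on all the other angles and apply Lemma 6(b) at time $t-1$. This gives

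$$\rho_j\le Cd^k\varepsilon+P(\Omega\mid\mathcal G_j)\le\delta+P(\Omega\mid\mathcal G_j).$$

We have $1-\xi_j\le\mathbf 1_j$ and $w\delta\le1/32$. Hence $f>1/4$ implies

$$\sum_{j\ \rm light}\omega_j(\mathbf 1_j-\rho_j)>\frac18\qquad\text{or}\qquad\sum_j\omega_jP(\Omega\mid\mathcal G_j)>\frac1{16}.$$

Given $y_{<t}$, the first sum has martingale increments lying in intervals of lengths $\omega_j$. Also $\sum_{\rm light}\omega_j^2\le w\delta=1/(32d)$. The Azuma–Hoeffding inequality [8] bounds the probability of the first event by $\exp\{-2(1/8)^2\cdot32d\}=e^{-d}$. Markov's inequality bounds that of the second by $16w\,P(\Omega\mid y_{<t})$. By Lemma 6(c) and (2.1),

$$\Big|E\sum_t\Pi_t\,\chi(2f_t)\,\eta_t\Big|\le C\,E\sum_t|V_t|^2\,(e^{-d}+\mathbf 1_\Omega)\le CN(1+n)e^{-d}\le C. \tag{6.6}$$

Now (6.3)–(6.6) prove (6.1). $\square$

**PROOF OF (5.2).** For the logarithmic bound we may assume $\mathcal I\ge n$. The score of the record is the conditional mean of $(|g|^2-N)/\nu$. Its fourth moment is therefore at most $Cn^2\nu^{-4}$. Run the receiver independently $r=\lceil\nu^{-4}\rceil$ times, and let $S$ be the total score. Then

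$$ES^2=r\mathcal I,\qquad ES^4\le3r^2\mathcal I^2+Crn^2\nu^{-4}\le C(r\mathcal I)^2 .$$

Hölder's inequality gives $E|S|\ge c\sqrt{r\mathcal I}$. The repeated receiver has width $w$ and uses $rn$ samples. Apply (6.1) to the indicator of $S>0$, regarded as a fixed statistic. The derivative of its mean is $E|S|/2$. Hence $\mathcal I\le Cn(\log rn)^C$, as required.

For the other bound, let $\varphi$ be any statistic and let $0<\gamma\le1$. Apply Lemma 4 to $\tilde A_t=A_t+\gamma B_t$ and $B_t$, and call the solution $Y_t$. Then

$$\eta_t=\mathrm{Re}\langle H_t,Y_tA_t\rangle+\mathrm{Re}\langle H_t,\gamma Y_tB_t\rangle .$$

By Lemma 3(a), the first terms contribute at most $C\gamma^{-2}\sigma\sqrt n$. To the second terms we apply Lemma 3(b) with $R_t=\gamma Y_t$.

Let $D_t$ be block diagonal with blocks $(G_{tj}+\gamma)I$. Lemma 5 gives $\tilde A_t\ge V_tD_tV_t^*$, and therefore $V_t^*\tilde A_t^{-1}V_t\le D_t^{-1}$. By Lemma 4,

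$$|R_tV_t|^2\le\gamma\,\mathrm{tr}(Y_t\tilde A_tY_t)\le\gamma\,\mathrm{tr}(B_t\tilde A_t^{-1}B_t)\le\sum_j|V_{tj}|^2\frac{\gamma}{G_{tj}+\gamma}.$$

The last fraction is at most $1$, and is at most $\sqrt\gamma$ unless $G_{tj}\le\sqrt\gamma$. Use Lemma 5, Lemma 6(a),(b) with $d=1+\lceil\log(1/\gamma)\rceil$, and $\sum_t|V_{tj}|^2\le m$. They give

$$W\le N\big(\sqrt\gamma+Cd^k\gamma^{c}+e^{-d}\big)\le Cn\gamma^{c'}$$

for some constant $c'>0$. Taking the score as $\varphi$ in (5.4), we obtain

$$\mathcal I(\nu)\le Cn\big(\gamma^{-4}+\gamma^{c'}/\nu\big).$$

The choice $\gamma=\nu^{1/5}$ completes the proof. $\square$

## 7. Hayashi's network with random transparency

Take $m\ge2$ Gaussian modes with a known common location $\zeta\ne0$ and scale $\nu$. Hayashi's network consists of $m-1$ beam splitters

$$(x,y)\mapsto(x\cos\tau+y\sin\tau,\ -x\sin\tau+y\cos\tau),$$

arranged in a binary tree. Examples are the chain $G_1$ and the balanced tree $G_2$ of [16]. The second output of each beam splitter leaves the network, and the ideal angles make its signal vanish. The ideal signal is thus the constant $(\sqrt m\,\zeta,0,\dots,0)$, for which $w_0=1$.

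Following [16], add independent normal errors to the angles, afresh in each run. Regard the output of one run as one sample. The network is orthogonal, so it leaves the thermal part standard Gaussian and independent of the angles. The wrapped normal density is smooth and positive. Hence the output is a model of Section 2 with $k=m-1$.

**THEOREM 3.** *If $\zeta\ne0$ and the errors have positive variance, then $w_0=m$. Consequently, as $\nu\to0$,*

$$n_m(\nu)\le C\nu^{-1},\qquad n_{m-1}(\nu)\ge c\,\nu^{-2}(\log(1/\nu))^{-C}.$$

**PROOF.** Every beam splitter preserves $x^2+y^2$. Hence

$$\Psi(\tau)\cdot\Psi(\tau)=m\zeta^2, \tag{7.1}$$

and $w_0\le m$.

At its ideal angle, a beam splitter has outputs $(z,0)$ with $z\ne0$, and their derivative in that angle is $(0,-z)$. So at the ideal angles, the columns of $\Psi'$ are non-zero multiples of the $m-1$ dark coordinate vectors. Together with $\Psi$ they span $\mathbb C^m$.

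Suppose that $w_0<m$. Adding rows if necessary, we have (2.2) with $m-1$ rows. Let $z\ne0$ span the kernel of $Z$. By the Jacobian criterion, $Z\Psi'$ is singular everywhere. Near the ideal angles $\Psi'$ is injective, so $z$ lies in its range. Differentiating (7.1) gives $\Psi^\top\Psi'=0$. Therefore $z\cdot\Psi=0$ near the ideal angles, and hence also $z^\top\Psi'=0$ there. The spanning property gives $z=0$, a contradiction. The Corollary gives the rest. $\square$

**REMARK 2.** For $m=2$, one parametric amplifier and two counters attain the rate $\nu^{-1}$. By a phase shift, let $\zeta>0$. Form the modes $\ell_\pm=(\alpha_1\pm i\alpha_2)/\sqrt2$, where $\alpha_1$ and $\alpha_2$ now denote the two amplitudes of one sample. On the signal, $\ell_+\ell_-=\zeta^2$ and $|\ell_\pm|=\zeta$. Apply the two-mode squeezer, whose standard factorization (see [5]) is

$$U=e^{-\tanh r\,\hat a_+^\dagger \hat a_-^\dagger}\,(\cosh r)^{-1-\hat a_+^\dagger \hat a_+-\hat a_-^\dagger \hat a_-}\,e^{\tanh r\,\hat a_+\hat a_-}.$$

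The amplitude for counting exactly one photon in each mode is

$$\langle1,1|U|\ell\rangle=\frac{\ell_+\ell_--\sinh r\cosh r}{\cosh^3r}\,\exp\big(\ell_+\ell_-\tanh r-|\ell|^2/2\big).$$

Choose $r$ so that $\sinh r\cosh r=\zeta^2$. Then this event has probability

$$\kappa(\nu)=2\zeta^2(\cosh r)^{-6}e^{-2\zeta^2(1-\tanh r)}\,\nu+O(\nu^2),$$

whatever the law of the transparency. By Theorem 3, detectors on single modes cannot attain this rate, even if each contains a squeezer.

**REMARK 3.** The criterion applies to other fluctuating signals. A laser of random phase and its second harmonic give $\Psi=(ae^{i\tau},be^{2i\tau})$ with $ab\ne0$, and $w_0=2$. A plane wave of random phase and direction on three equally spaced antennas is modelled by $\Psi=e^{i\phi}(e^{-i\tau},1,e^{i\tau})$. It satisfies $\Psi_1\Psi_3=\Psi_2^2$. The tangent planes of this cone have no common non-zero vector, so the argument of Theorem 3 gives $w_0=3$.

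## 8. Comparison and conclusion

The table gives the order of the number of runs needed to detect a small $\nu$ at the output of Hayashi's network.

| Width of the detectors | Ideal angles | Random angles |
|---|---|---|
| $1\le w\le m-1$ | $\nu^{-1}$ | $\nu^{-2}$, up to logarithms |
| $w\ge m$ | $\nu^{-1}$ | $\nu^{-1}$ |

For a numerical example, take $m=2$ and $\zeta^2=3/8$. The receiver of Remark 2 has $\tanh r=1/3$, and its Fisher information per run is about $0.32/\nu$ for small $\nu$. Counting in the dark mode of the ideal network gives about $1/\nu$. Thus almost one third of that information is recovered, however large the variance of the angle is.

Random transparency destroys the linear relations on which Hayashi's method rests, but it leaves the quadratic relation (7.1). For every signal of Section 2, a receiver attains the rate $\nu^{-1}$ exactly when some polynomial relation fits into one of its detectors. Interference among samples and feedback cannot make up for a missing mode.

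We have not determined whether the logarithmic factors in Theorem 2 can be removed. Our constants depend on the signal and on the density of the angles, so the result is not uniform as $m$ grows or as the disturbance tends to zero. The attainability results assume a known signal model and detectors without dark counts.
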